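\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\TP}{\mathsf{T}_P^n}
\newcommand{\II}{\mathbb{I}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ex}{\mathrm{E}}

\begin{document}

\title{\bf\Large A Short Proof of Secure Message Authentication\\ over a Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A message authentication code (MAC) lets Bob check, with a key that he shares with Alice, that a message came from her. Over a noiseless channel, every use weakens the key against an unbounded attacker. Chen, Jiang and Qin considered sending the tag over a discrete memoryless wiretap channel $X\to(Y,Z)$ with $I(X;Y)>I(X;Z)$ for a fixed input type of full support. They proved that one key then withstands polynomially many rounds of adaptive attack, at tag transmission rates arbitrarily close to $H(X|Z)$. We give a short, self-contained proof of their authentication theorem, including the random coding theorem on which it rests. To build the codebook, we draw words independently, apply one Chernoff bound and delete the bad draws. The resulting guarantees hold for every key and tag. Security then follows from a round-by-round comparison with a game that does not use the key. The forgery bound is linear in the number of rounds, and the hash family needs only a negligible collision probability.
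\end{abstract}

\section{Introduction}

A message authentication code (MAC) attaches a keyed tag to a message, so that the receiver Bob can tell whether the sender Alice produced it. The attacker Oscar may replace a message of Alice by another one (\emph{substitution}) or address Bob on his own (\emph{impersonation}). We consider an Oscar with unlimited computing power, who interleaves polynomially many attempts of both kinds and learns the outcome of each.

If all channels are noiseless, as in the model of Simmons \cite{Simmons}, a key $K$ does not last long. Maurer \cite{Maurer} showed that $\ell$ authentications allow a forgery with probability at least $2^{-H(K)/(\ell+1)}$. This obstacle can disappear when Oscar sees the tags only through noise.

\subsection{Related works}

Secret transmission over a wiretap channel goes back to Wyner \cite{Wyner} and to Csisz\'ar and K\"orner \cite{CK78}. Lai, El Gamal and Poor \cite{Lai} used such a channel to authenticate many messages under one key. Chen, Jiang and Qin \cite{CJQ} send the message in the clear and only its hash value over the wiretap channel. Since Bob has to test this value but need not recover it, they reach any rate below $H(X|Z)$, which may exceed the secrecy capacity. Their theorem is our subject, and theirs is the only earlier proof of it that we know. A later scheme of Chen et al.\ \cite{Chen17} needs less of the hash family, but it takes a wiretap code as a black box and sends the tag below the secrecy capacity.

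The tools that we use are known. The decoder, which gives priority to earlier codewords, follows Feinstein \cite{Feinstein}. The secrecy estimate (truncate the channel, then apply a Chernoff bound at each output) is the soft-covering argument of Ahlswede and Winter \cite{AW} and Cuff \cite{Cuff}; Goldfeld, Cuff and Permuter \cite{GCP} used it to protect all messages at once. Chernoff bounds with conditional means were used for codeword selection by Csisz\'ar and Narayan \cite{CN}. Testing a value without recovering it is identification in the sense of Ahlswede and Dueck \cite{AD}, studied for wiretap channels in \cite{AZ,RIB}. Identification codes made of independent random lists, each accepted on a union of typical sets, appear for example in Zhang and Tan \cite{ZT}. Finally, the hybrid argument is standard \cite{GM}, and Portmann \cite{Portmann} analyzed key reuse by comparison with an ideal system that rejects all forgeries.

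\subsection{Contribution}

We reprove the authentication theorem \cite[Theorem 2]{CJQ} together with its random coding theorem \cite[Theorem 1]{CJQ}. The scheme and the model are those of \cite{CJQ}; our contribution is the proof. It is shorter for two reasons.

First, we ask more of the codebook. The original proof starts from a random partition of a type class. It quotes a partition lemma of Csisz\'ar, estimates intersections of typical sets, and then selects and trims the parts. A wrong tag is shown to be detected only on average, so the attacked pair of tags must later be proved to be well spread and nearly independent of the key. We obtain detection for \emph{every} pair of tags. With independent draws, all that is needed for reliability, disjointness, secrecy and detection is a list of upper bounds on sums of nonnegative terms. One Chernoff bound gives them all, and deleting terms preserves them.

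Second, we never study the key conditioned on Oscar's view, which is the task of the five lemmas in the security analysis of \cite{CJQ}. We replace the answers that Oscar receives, starting from the first, by answers that ignore the key. At each replacement his current query is exactly independent of the key, so it suffices to analyze one fixed query.

The resulting bound is linear in the number of rounds. Strong universality of the hash family and the condition $\epsilon\le 2^{n^\omega}/|\mathcal T|$ of \cite{CJQ} are not needed. Beyond elementary facts, the proofs of our two theorems quote only Hoeffding's inequality and the size of a type class.

Section II fixes notation and Section III recalls the model. Section IV states the coding theorem and the scheme. Sections V and VI treat security and efficiency, and Section VII concludes. The coding theorem is proved in the Appendix.

\section{Preliminaries}

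We use the following conventions.
\begin{itemize}
\item Logarithms have base 2, and $[s]=\{1,\dots,s\}$. A function of $n$ is \emph{negligible} if it is $o(n^{-c})$ for every $c$.
\item The distance between distributions $p,q$ is $\|p-q\|=\sum_v\max\{p(v)-q(v),0\}$. It equals the largest difference between the probabilities that they give to an event.
\item $P$ is a fixed type on a finite alphabet $\mathcal X$, with all entries positive. The block length $n$ runs over the integers for which the set $\TP$ of sequences of type $P$ is nonempty. The letters $x,y,z$ denote sequences of length $n$.
\end{itemize}

\subsection{Almost universal hash functions}

\begin{definition}
A family $\{h_k\}_{k\in\mathcal K_0}$ of maps $\mathcal M\to\mathcal T$ is \emph{$\epsilon$-almost universal} ($\epsilon$-AU) if $\Pr(h_{K_0}(m)=h_{K_0}(m'))\le\epsilon$ for all $m\ne m'$, where $K_0$ is uniform on $\mathcal K_0$.
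\end{definition}

The families in \cite{CJQ} are \emph{$\epsilon$-almost strongly universal} ($\epsilon$-ASU) \cite{WC,Stinson}: each $h_{K_0}(m)$ is uniform, and for $m\neq m'$ the pair $(h_{K_0}(m),h_{K_0}(m'))$ takes each value with probability at most $\epsilon/|\mathcal T|$. Summing over the pairs $(t,t)$ shows that such a family is $\epsilon$-AU.

\subsection{Discrete memoryless channels}

For a discrete memoryless channel (DMC) $W$ with input alphabet $\mathcal X$ and finite output alphabet, $W(\cdot|x)$ is the output distribution of $n$ uses on input $x$. For nonempty $\cC\subseteq\mathcal X^n$, put
\[
W(\cdot|\cC)=\frac1{|\cC|}\sum_{x\in\cC}W(\cdot|x).
\]
Throughout, $W_1:\mathcal X\to\mathcal Y$ and $W_2:\mathcal X\to\mathcal Z$ are fixed DMCs, and $Y,Z$ are their outputs on a single letter $X$ with distribution $P$. We write
\[
Q_1=W_1(\cdot|\TP),\qquad Q_2=W_2(\cdot|\TP).
\]

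\subsection{Typical sequences}

We use two standard facts. The first \cite[Ch.~2]{CKbook} is
\begin{equation}\label{eq:type}
|\TP|\ge (n+1)^{-|\mathcal X|}\,2^{nH(X)}.
\end{equation}
Since $P^n(x)=2^{-nH(X)}$ on $\TP$, it says that the uniform distribution on $\TP$ is pointwise at most $(n+1)^{|\mathcal X|}P^n$. The second is Hoeffding's inequality \cite{Hoeffding}: a sum of $n$ independent variables with values in $[-B,B]$ differs from its mean by $nt$ or more with probability at most $2e^{-nt^2/(2B^2)}$.

\begin{lemma}\label{le:typ}
Fix $\gamma>0$. For $x\in\TP$, let $A_1(x)$ be the set of $y$ with $W_1(y|x)>0$ and
\[
\Big|\log\frac{W_1(y|x)}{Q_1(y)}-nI(X;Y)\Big|\le n\gamma .
\]
Define $A_2(x)$ in the same way from $W_2$, $Q_2$ and $I(X;Z)$. There is $c>0$ such that, for large $n$ and all $x\in\TP$, both $W_1(A_1(x)|x)$ and $W_2(A_2(x)|x)$ are at least $1-2^{-cn}$.
\end{lemma}

\begin{IEEEproof}
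The two cases are alike, so consider $W_1$. Permuting coordinates shows that $W_1(A_1(x)|x)$ is the same for all $x\in\TP$. We may therefore take $x$ uniform on $\TP$, so that the output $y$ has distribution $Q_1$. Write
\[
\log\frac{W_1(y|x)}{Q_1(y)}=\log\frac{W_1(y|x)}{P_Y^n(y)}-\log\frac{Q_1(y)}{P_Y^n(y)}.
\]
Given $x$, the first logarithm on the right is a sum of $n$ independent bounded variables, and its mean is $nI(X;Y)$. By Hoeffding's inequality it is within $n\gamma/2$ of this mean, except with exponentially small probability. The second logarithm is at most $|\mathcal X|\log(n+1)\le n\gamma/2$ by (\ref{eq:type}). It is below $-n\gamma/2$ only where $Q_1<2^{-n\gamma/2}P_Y^n$, and this set has $Q_1$-probability at most $2^{-n\gamma/2}$.
\end{IEEEproof}

\section{MAC for a Wiretap Channel: The Model}\label{sec:model}

\noindent\textbf{Syntax.}\quad Alice and Bob share a uniformly random key. To authenticate $m\in\mathcal M$, Alice sends $m$ over a noiseless channel controlled by Oscar, and a word $x\in\mathcal X^n$ over $(W_1,W_2)$. Bob receives the output $y$ of $W_1$, and Oscar receives the output $z$ of $W_2$. From the key, $y$ and the message that reaches him, Bob computes a \emph{decision bit}, which is 1 if he accepts. Every transmission uses fresh coins and fresh channel noise.

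\medskip
\noindent\textbf{Adversary.}\quad In each round Oscar makes one of two queries, chosen from his random tape and all earlier answers.
\begin{itemize}
\item[I.] A pair $(m,m')$ of messages. Alice authenticates $m$, and Bob receives $m'$ in its place. The answer consists of $z$ and Bob's decision bit.
\item[II.] A pair $(m',y)$, which is handed to Bob without noise. The answer is Bob's decision bit.
\end{itemize}
The event $succ$ occurs if the bit is 1 for some Type I query with $m'\ne m$, or for some Type II query. This is the model of \cite{CJQ}, except that we also let Oscar choose Alice's messages. Messages drawn independently of the key and the noise are a special case, since they can be written on his tape.

\begin{definition}
A MAC is \emph{secure} if it has two properties.
\begin{itemize}
\item[1.] \textbf{Completeness.} In Oscar's absence, Bob rejects with probability exponentially small in $n$.
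\item[2.] \textbf{Authentication.} If the number of rounds is polynomial in $n$, then $\Pr(succ)$ is negligible.
\end{itemize}
\end{definition}

\emph{Remark.} The definition in \cite{CJQ} leaves the bound on Type I rounds implicit, but the proof there uses it. Some bound is necessary: if $|\mathcal M|>|\mathcal T|$, then trying all pairs $m\ne m'$ finds a hash collision.

\section{The Scheme}

\subsection{Random coding theorem}

The codebook is an $\II\times\JJ$ table whose cells $\cC_{ij}$ are sets of words. Part of the key will select the row, and the tag will select the column $\cC_{\cdot j}=\bigcup_i\cC_{ij}$. The positive integers $\II,\JJ$ depend on $n$. We assume that, for a constant $\gamma>0$,
\begin{equation}\label{eq:rates}
\begin{aligned}
\tfrac1n\log\II&\le I(X;Y)-I(X;Z)-4\gamma,\\
\tfrac1n\log(\II\JJ)&\le H(X|Z)-4\gamma .
\end{aligned}
\end{equation}
This includes the range treated in \cite{CJQ}, which is
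\begin{equation}\label{eq:old}
\begin{aligned}
\tfrac1n\log\II&< I(X;Y)-I(X;Z)-\tau,\\
\tfrac1n\log\JJ&\le H(X|Y)+\theta
\end{aligned}
\end{equation}
for constants $0<\theta<\tau$. Indeed, (\ref{eq:old}) implies (\ref{eq:rates}) with $4\gamma=\tau-\theta$.

\emph{Remark.} The second condition is printed in \cite{CJQ} as $\frac1n\log\JJ<H(X|Y)+\tau$, and the constant $\theta$ is fixed in the proof. The margin cannot simply be omitted. Without it, the case $I(X;Z)=0$ would allow $\II\JJ\ge 2^{nH(X)}/4$ disjoint cells, which exceeds $|\TP|$ for large $n$.

\begin{theorem}\label{th:code}
Assume (\ref{eq:rates}). There is $\beta>0$, depending only on $P,W_1,W_2,\gamma$, such that for large $n$ there exist disjoint nonempty sets $\cC_{ij}\subseteq\TP$ ($i\in[\II]$, $j\in[\JJ]$) and decoders $g_j:\mathcal Y^n\to\cC_{\cdot j}\cup\{\perp\}$ with the following properties for all $i,j$.
\begin{itemize}
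\item[(R)] \emph{Reliability.} For every $x\in\cC_{ij}$,
\[W_1\big(g_j^{-1}(x)\,\big|\,x\big)\ge1-2^{-\beta n}.\]
\item[(S)] \emph{Secrecy.} $\|W_2(\cdot|\cC_{ij})-Q_2\|\le2^{-\beta n}$.
\item[(D)] \emph{Detection.} For every $j'\ne j$,
\[W_1\big(g_{j'}^{-1}(\cC_{ij'})\,\big|\,\cC_{ij}\big)\le2^{-\beta n}.\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Our security proof uses (R), (S) and (D) directly. The following corollary is included only to show that they give the three properties in \cite[Theorem 1]{CJQ}.

\begin{corollary}\label{co:code}
Take the codebook of Theorem \ref{th:code}. Let $(I,J)$ have any distribution on $[\II]\times[\JJ]$, let $\hat X^n$ be uniform on $\cC_{IJ}$, and let $\hat Y^n,\hat Z^n$ be the outputs of $W_1,W_2$. For large $n$:
\begin{itemize}
\item[1.] Each column is a code for $W_1$ with average error probability at most $2^{-\beta n}$.
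\item[2.] $I(I,J;\hat Z^n)\le2^{-\beta n/2}$.
\item[3.] If $J'\ne J$ and $J'\to(I,J)\to\hat X^n\to\hat Y^n$ is a Markov chain, then $\Pr(g_{J'}(\hat Y^n)\in\cC_{IJ'})\le2^{-\beta n}$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
Item 1 follows from (R). Item 3 follows from (D) by conditioning on $(I,J,J')$. The mutual information in item 2 is at most the largest relative entropy $D(p\|q)$, where $p=W_2(\cdot|\cC_{ij})$ and $q=Q_2$. Pointwise, $p\le|\TP|\,q\le|\mathcal X|^nq$. So wherever $p>q$,
\begin{align*}
p\log\frac pq&=(p-q)\log\frac pq+q\log\frac pq\\
&\le(p-q)(n\log|\mathcal X|+\log e).
\end{align*}
The other terms of $D(p\|q)$ are nonpositive. Hence (S) gives $D(p\|q)\le2^{-\beta n}(n\log|\mathcal X|+\log e)\le 2^{-\beta n/2}$.
\end{IEEEproof}

In \cite{CJQ}, item 3 has the weaker bound $2^{-n^\omega}+\delta_1+\delta_2$, with $0<\omega<1$, and two further hypotheses. The pair $(J,J')$ must be $\delta_1$-close to independent of $I$. Its distribution must also be at most $2^{n^\omega}/(\JJ(\JJ-1))$ pointwise, apart from an excess of total mass less than $\delta_2$.

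\subsection{Construction}

We recall the MAC of \cite{CJQ}. Take the codebook of Theorem~\ref{th:code} and a hash family $\{h_k\}_{k\in\mathcal K_0}$ from $\mathcal M$ to $\mathcal T\subseteq[\JJ]$. The key $K=(K_0,K_1)$ is uniform on $\mathcal K_0\times\mathcal K_1$, where $\mathcal K_1=[\II]$.
\begin{itemize}
\item[1.] \emph{Encode.} Given $m$, Alice sets $t=h_{K_0}(m)$ and transmits a uniformly random word of $\cC_{K_1t}$ over $(W_1,W_2)$.
\item[2.] \emph{Decode.} Given $(m',y)$, Bob sets $t'=h_{K_0}(m')$ and accepts exactly when $g_{t'}(y)\in\cC_{K_1t'}$.
\end{itemize}

\section{Security Analysis}

The idea is that Oscar could nearly produce the answers himself. What he overhears looks like a sample from $Q_2$, and Bob almost always accepts an unchanged message and rejects everything else. Accordingly, define the \emph{ideal answer} to a query as follows.
\begin{itemize}
\item[I.] For $(m,m')$, it is a fresh sample from $Q_2$, together with the bit 1 if $m'=m$ and the bit 0 otherwise.
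\item[II.] For $(m',y)$, it is the bit 0.
\end{itemize}
Ideal answers do not involve the key and never report a success. We compare them with the real answers, first for one fixed query and then over a whole attack.

\subsection{Authentication theorem}

\begin{theorem}\label{th:main}
Assume (\ref{eq:rates}), let $\beta$ be as in Theorem \ref{th:code}, and let $h$ be $\epsilon$-AU. For large $n$, Bob rejects an unchanged message with probability at most $2^{-\beta n}$, and every attack of at most $L$ rounds satisfies
\[
\Pr(succ)\le L\Big(\epsilon+\frac1{|\mathcal K_1|}+2^{1-\beta n}\Big).
\]
In particular, the MAC is secure if $\epsilon$ and $1/|\mathcal K_1|$ are negligible.
\end{theorem}

This contains \cite[Theorem 2]{CJQ}, which concerns the range (\ref{eq:old}) and assumes in addition that $h$ is $\epsilon$-ASU with $\epsilon\le2^{n^\omega}/|\mathcal T|$ for some $\omega\in(0,1)$.

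\begin{IEEEproof}
Completeness follows from (R).

\emph{One round.} For a key $k=(k_0,k_1)$ and a query $q$, let $\Delta(k,q)$ be the distance between the distributions of the real and the ideal answer. Neither distribution depends on earlier rounds. We claim that, for each fixed $q$,
\begin{equation}\label{eq:one}
\Ex\,\Delta(K,q)\le\delta:=\epsilon+1/|\mathcal K_1|+2^{1-\beta n}.
\end{equation}

Let $q=(m,m')$ be of Type I. Replace first the real bit by the ideal one, and then $z$ by a sample from $Q_2$. By (S), $\Delta(k,q)$ is at most $2^{-\beta n}$ plus the probability that the two bits differ. That probability is at most $2^{-\beta n}$ if $m'=m$, by (R), and also if $h_{k_0}(m')\ne h_{k_0}(m)$, by (D). The remaining case is a hash collision, which occurs for at most a fraction $\epsilon$ of the keys. As $\Delta\le1$, we get (\ref{eq:one}).

Let $q=(m',y)$ be of Type II. Then $\Delta(k,q)$ is 1 if Bob accepts and 0 otherwise. Once $k_0$ is fixed, so are $t'$ and $g_{t'}(y)$. The cells of column $t'$ are disjoint, so at most one $k_1$ leads to acceptance. Again we get (\ref{eq:one}).

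\emph{Many rounds.} Fix Oscar's random tape. We may assume that he plays exactly $L$ rounds, whatever answers he receives. For $0\le\ell\le L$, let $\Gamma_\ell$ be the game in which the first $\ell$ answers are ideal and the others are real, under the key $K$. Then $\Gamma_0$ is the real attack, and $succ$ is impossible in $\Gamma_L$.

The games $\Gamma_{\ell-1}$ and $\Gamma_\ell$ run identically until Oscar makes his $\ell$th query $q_\ell$. They differ in how this query is answered, and afterwards they follow the same rules. So their success probabilities differ by at most $\Ex\,\Delta(K,q_\ell)$. But $q_\ell$ is computed from ideal answers alone, and is therefore independent of $K$. By (\ref{eq:one}), the difference is at most $\delta$. Summing over $\ell$ gives $\Pr(succ)\le L\delta$.
\end{IEEEproof}

\emph{Remark.} Since (\ref{eq:one}) is an average over the key, the argument also applies to the particular codebook built in \cite{CJQ}, with $\mathcal T=[\JJ]$ and the hash hypotheses made there. In that setting $(K_1,h_{K_0}(m))$ is uniform for every $m$, and we use the resulting distribution of $z$ in place of $Q_2$. Property 1 of \cite{CJQ} replaces (R), because the cells have equal size. Property 2 and Pinsker's inequality replace (S). Property 3 replaces (D): take $J=h_{K_0}(m)$ and $J'=h_{K_0}(m')$, move $J'$ to another column in case of a collision, and put $\delta_1=0$, $\delta_2=2\epsilon$.

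\section{Efficiency}

Following \cite{CJQ}, for finite $\mathcal M$ put $\rho_{auth}=\frac1n\log|\mathcal M|$ and $\rho_{tag}=\log|\mathcal M|/\log|\mathcal T|$. We recover the rate in \cite[Corollary 1]{CJQ}.

\begin{corollary}
Suppose that $I(X;Y)>I(X;Z)$ and fix $0<\delta<H(X|Z)$. Put $\delta'=\min\{\delta,\,I(X;Y)-I(X;Z)\}$ and let
\[
|\mathcal T|=\JJ=2^{\lceil n(H(X|Z)-\delta)\rceil},\qquad \II\le2^{n\delta'/2}.
\]
If $h$ is $\epsilon$-AU and both $\epsilon$ and $1/\II$ are negligible, then the MAC is secure and $\rho_{auth}\ge(H(X|Z)-\delta)\rho_{tag}$.
\end{corollary}

\begin{IEEEproof}
For large $n$, (\ref{eq:rates}) holds with $\gamma=\delta'/12$. Apply Theorem \ref{th:main}.
\end{IEEEproof}

One suitable family is the usual polynomial hash. Identify $\mathcal T$ and $\mathcal K_0$ with the field of $\JJ$ elements, let $\mathcal M=\mathcal T^s$, and put $h_k(m)=\sum_{\ell=1}^s m_\ell k^{\ell-1}$. Two distinct messages collide for fewer than $s$ keys. Hence $\rho_{tag}=s$ and $\epsilon\le s/\JJ$, which is exponentially small for $s\le\sqrt{\JJ}$.

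\section{Conclusion}

We derived the authentication theorem of Chen, Jiang and Qin from one random selection and one hybrid argument. Each column of the codebook is a wiretap code, which stops impersonation. Each row is an identification code, which stops substitution. All cells look alike to Oscar, so the key can be reused. As in \cite{CJQ}, the codebook is only shown to exist, and we make no claim of efficient encoding or decoding.

\appendix

This appendix proves Theorem \ref{th:code}.

\subsection{A useful lemma}

We need the Chernoff bound in a well-known form that allows dependent terms.

\begin{lemma}\label{le:chernoff}
Let $\xi_1,\dots,\xi_r$ take values in $[0,1]$, with $\Ex(\xi_\ell|\xi_1,\dots,\xi_{\ell-1})\le\mu$ for each $\ell$. For $0<\eta\le1$, the inequality
\begin{equation}\label{eq:sum}
\xi_1+\dots+\xi_r\le(1+\eta)r\mu
\end{equation}
fails with probability at most $e^{-\eta^2r\mu/3}$.
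\end{lemma}

\begin{IEEEproof}
By convexity, $(1+\eta)^{\xi_\ell}\le1+\eta\xi_\ell$. Successive conditioning gives $\Ex(1+\eta)^{\sum\xi_\ell}\le(1+\eta\mu)^r\le e^{\eta r\mu}$. Now use Markov's inequality and $(1+\eta)\ln(1+\eta)\ge\eta+\eta^2/3$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:code}}

\noindent\textbf{Proof idea.} We fill each cell with slightly more than $2^{nI(X;Z)}$ independent words, which is enough for secrecy. By (\ref{eq:rates}), a column then has far fewer than $2^{nI(X;Y)}$ words, and the table has far fewer than $|\TP|$. So a new word is rarely confusable with an earlier word of its column, and is rarely a repetition. Lemma \ref{le:chernoff} fails with doubly exponentially small probability, so it can be applied to all cells and all pairs of cells at once. We delete the exceptional words only at the end, which keeps the draws independent during the analysis.

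\medskip
\noindent\textbf{Proof.} \emph{Parameters.} Take $A_1,A_2$ and $c$ from Lemma \ref{le:typ}, decreasing $c$ if necessary so that $c\le\gamma/4$. Put $\eta=2^{-cn}$ and
\[
a=2^{n(I(X;Y)-\gamma)},\quad b=2^{n(I(X;Z)+\gamma)},\quad r=\lceil2^{n\gamma}b\rceil .
\]
By (\ref{eq:rates}) and (\ref{eq:type}), we have $\II r/a\le2^{1-n\gamma}$ and $\II\JJ r/|\TP|\le(n+1)^{|\mathcal X|}2^{1-2n\gamma}$. Thus, for large $n$,
\begin{equation}\label{eq:par}
\frac{\II r}{a}\le\eta^2,\qquad\frac{\II\JJ r}{|\TP|}\le\eta,\qquad r\ge\frac rb\ge\eta^{-4}.
\end{equation}
Let $\widetilde W(z|x)$ equal $W_2(z|x)$ for $z\in A_2(x)$, and 0 otherwise. For $x\in\TP$, the definitions of $A_1$ and $A_2$ give
\begin{equation}\label{eq:ab}
Q_1(A_1(x))\le1/a,\qquad\widetilde W(z|x)\le b\,Q_2(z).
\end{equation}

\emph{Drawing.} Fill the cells one after another, each with $r$ words drawn independently and uniformly from $\TP$. For every draw $x$ we have $\Ex\,W_1(\cdot|x)=Q_1$ and $\Ex\,W_2(\cdot|x)=Q_2$.

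For a draw $x$, let $F$ be the union of the sets $A_1(x')$ over the earlier draws $x'$ in its column. Call the draw \emph{bad} if $W_1(F|x)>\eta$, or if it equals an earlier draw anywhere in the table. Given all earlier draws, $W_1(F|x)$ has mean $Q_1(F)\le\II r/a\le\eta^2$. So, by Markov's inequality and (\ref{eq:par}), the draw is bad with conditional probability at most $2\eta$.

Let $B_{ij}$ be the union of the sets $A_1(x)$ over all $r$ draws of cell $(i,j)$, bad or not. For each cell $(i,j)$, with draws $x_1,\dots,x_r$, apply Lemma \ref{le:chernoff} to the following sequences.
\begin{itemize}
\item[(a)] $\xi_\ell$ is the indicator that the draw $x_\ell$ is bad, and $\mu=2\eta$.
\item[(b)] For each $z$ with $Q_2(z)>0$,
\[\xi_\ell=\frac{\widetilde W(z|x_\ell)}{b\,Q_2(z)},\qquad\mu=\frac1b.\]
These terms are independent. They lie in $[0,1]$ by (\ref{eq:ab}), and have mean at most $\mu$ because $\widetilde W\le W_2$.
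\item[(c)] For each $j'\ne j$,
\[\xi_\ell=W_1(B_{ij'}|x_\ell),\qquad\mu=\eta.\]
Here we first condition on the draws of cell $(i,j')$. The terms are then independent, with mean $Q_1(B_{ij'})\le r/a\le\mu$.
\end{itemize}
In every case $r\mu\ge\eta^{-3}$ by (\ref{eq:par}), so (\ref{eq:sum}) fails with probability at most $\exp(-2^{cn}/3)$. There are at most $\II\JJ(|\mathcal Z|^n+\JJ)=2^{O(n)}$ sequences. For large $n$ we can therefore fix an outcome in which (\ref{eq:sum}) holds for all of them.

\emph{Deleting.} Let $\cC_{ij}$ consist of the draws of cell $(i,j)$ that are not bad. All retained words are distinct, so the cells are disjoint, and (a) gives $|\cC_{ij}|\ge(1-4\eta)r>0$. Deleting terms cannot increase a sum in (b) or (c). Hence, once $\eta\le1/24$, the average of the retained terms in each such sum is at most
\begin{equation}\label{eq:avg}
\frac{1+\eta}{1-4\eta}\,\mu\le(1+6\eta)\mu .
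\end{equation}
Let $g_j(y)$ be the earliest $x\in\cC_{\cdot j}$ with $y\in A_1(x)$, and let $g_j(y)=\perp$ if there is none.

\emph{Property (R).} If $x\in\cC_{ij}$ is sent and $g_j(y)\ne x$, then $y\notin A_1(x)$ or $y$ lies in the set $F$ of this draw. The first event has probability at most $\eta$ by Lemma \ref{le:typ}. So has the second, since the draw is not bad.

\emph{Property (S).} Let $\widetilde W(\cdot|\cC_{ij})$ be the average of $\widetilde W(\cdot|x)$ over $x\in\cC_{ij}$. By (b) and (\ref{eq:avg}), $\widetilde W(z|\cC_{ij})\le(1+6\eta)Q_2(z)$ for all $z$; both sides vanish if $Q_2(z)=0$. By Lemma \ref{le:typ}, the nonnegative remainder $W_2(\cdot|\cC_{ij})-\widetilde W(\cdot|\cC_{ij})$ has total mass at most $\eta$. Hence $\|W_2(\cdot|\cC_{ij})-Q_2\|\le7\eta$.

\emph{Property (D).} We have $g_{j'}^{-1}(\cC_{ij'})\subseteq B_{ij'}$. By (c) and (\ref{eq:avg}), $W_1(B_{ij'}|\cC_{ij})\le(1+6\eta)\eta\le2\eta$.

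All three errors are at most $7\eta$, so the theorem holds with $\beta=c/2$. \hfill$\blacksquare$

\end{document}
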